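# A Sharp 2 log L Approximation Threshold for the Kernel Granger Objective with First-Order Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Granger Component Analysis (KGCA) selects two latent components by maximizing the sum of a forward and a time-reversed Granger gain with $L$ lags. Its recovery theory presupposes a near-global optimizer. We determine how near a polynomial-time optimizer can get. Suppose that finitely many features form a first-order autoregression with nonsingular innovations. For the unregularized population objective, a randomized algorithm comes within $2\log L+O(1)$ of the maximum, and for every $\epsilon>0$ it is NP-hard to come within $(2-\epsilon)\log L$. Hardness holds for finite-state Markov chains with all nonlinear components allowed, and hence for the Gaussian kernel. It also holds for the linear kernel, where it survives a sufficiently small inverse-polynomial ridge penalty and extends to the empirical objective. The first-order assumption cannot be dropped: for Gaussian autoregressions of order at most $L$, achieving any additive or multiplicative error polynomial in $L$ is NP-hard.

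## 1 Introduction

Granger causality asks whether the past of one signal helps to predict another. Granger Component Analysis (GCA) turns this comparison into a search for the two projections of a time series with the strongest directed dependence [Dmochowski, 2023]. KGCA extends the search to a reproducing kernel Hilbert space (RKHS) [Francis, 2026]. Both objectives are non-convex, and both are optimized by local methods.

The recovery bound of Francis [2026, Theorem 7] has two terms. One is statistical. The other is an optimization error $\xi_N$, which must vanish for consistency and is left as an assumption. This raises the question of what optimization error can be guaranteed when the lag order and the dimension are part of the input. For first-order features and no ridge penalty, the answer is $(2+o(1))\log L$, assuming $\mathrm{NP}\ne\mathrm{RP}$.

**Contributions.** (i) For first-order features with nonsingular innovations, we give a semidefinite rounding algorithm with additive error $2\log(L+1)+30$ on the unregularized population objective. (ii) We show that the coefficient 2 is optimal, both for unrestricted components of a finite Markov chain and for linear components of a Gaussian process. (iii) In the Gaussian case, we transfer the lower bound to the empirical objective with a small ridge penalty. (iv) For higher-order autoregressions, we rule out every approximation guarantee polynomial in $L$. The paper is theoretical and contains no experiments.

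## 2 Related work and background

Time reversal as a check on Granger causality is analyzed by Winkler et al. [2016]. Dmochowski [2023] adds a reversed gain to the forward gain so that the driver is not mixed with the driven signal. Francis [2026] supplies gradients and conditional recovery results for the kernel version. We know of no earlier approximation guarantee or hardness result for either objective. Forecastable component analysis [Goerg, 2013] also searches over projections, but scores a single component by spectral entropy.

The closest optimization results concern quadratic forms on a sphere. Luo et al. [2007] use Gaussian rounding and a small-ball estimate to approximate the largest minimum of $m$ nonnegative real forms within a factor $O(m^2)$. We borrow both tools. Yuan and Parrilo [2022] treat geometric means. Ebrahimnejad et al. [2025] find the optimal constant factor for $2\to q$ norms with $-1<q<2$. Power means are studied further by Peregudin [2026a,b].

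In our hard instances, the reduced prediction loss behaves like a harmonic mean of squares, which corresponds to $q=-2$. We claim no priority for that static problem. The Granger objective requires three further steps: rounding a Toeplitz prediction error, serving both time directions with one pair, and controlling all functions of a Markov state. Our higher-order reduction is a quantitative use of the hardness of finding low-rank matrices in a linear family [Buss et al., 1999].

## 3 Optimizing Kernel Granger Components

### 3.1 Kernel Components

Let $u_t\in\mathbb R^D$ be the centered feature vector of a stationary series $x_t$, with covariance $\Gamma\succ0$. The driver and the driven component are $y_t=a^\top u_t$ and $z_t=b^\top u_t$, with $a,b\ne0$. We call the features **first-order** if

$$u_t=Au_{t-1}+\varepsilon_t,\qquad \Sigma=\operatorname{Cov}(\varepsilon_t)\succ0, \tag{1}$$

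where $\varepsilon_t$ is uncorrelated with every earlier $u_s$. The input consists of rational matrices $A,\Gamma$ and the lag order $L$ in unary. We write $m=L+1$.

A Gaussian VAR(1) process with the linear kernel is one example. Another is a finite Markov chain with a strictly positive definite kernel, such as the Gaussian kernel. The RKHS then contains every function of the state, so indicators serve as features. Here $\Sigma\succ0$ means that no nonconstant function of the next state is determined by the present state.

### 3.2 Ridge Granger and Time-Reversal Objectives

Scale both components to unit variance and fix $\tau\ge0$. The reduced and full losses are

$$\Psi_r=\min_h\ \mathbb E\Big(z_t-\sum_{l=1}^Lh_lz_{t-l}\Big)^2+\tau\|h\|^2,$$

$$\Psi_f=\min_{h,h'}\ \mathbb E\Big(z_t-\sum_{l=1}^L(h_lz_{t-l}+h'_ly_{t-l})\Big)^2+\tau(\|h\|^2+\|h'\|^2).$$

The losses $\tilde\Psi_r,\tilde\Psi_f$ are defined in the same way after reversing time and exchanging $y$ and $z$. The forward gain and the KGCA objective are

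$$F_\tau=\log\frac{\Psi_r}{\Psi_f},\qquad Q_\tau=\log\frac{\Psi_r}{\Psi_f}+\log\frac{\tilde\Psi_r}{\tilde\Psi_f}.$$

Stars denote suprema over pairs. We omit the subscript when $\tau=0$, in which case the scaling of the components is irrelevant.

### 3.3 Optimization

Write $\zeta=e^{i\omega}$, and let $\int$ denote the average over $\omega\in[-\pi,\pi]$. Put $P=A^\top$ and $\|v\|_\Sigma^2=v^*\Sigma v$. Under (1), the spectral density of $b^\top u_t$ is

$$s_b(\omega)=\|(I-\zeta P)^{-1}b\|_\Sigma^2 .$$

For $W\succeq0$, let $s_W=\mathbb E s_b$ with $b\sim\mathcal N(0,W)$. This is linear in $W$. For a density $s$, let $T(s)$ be its $m\times m$ Toeplitz covariance matrix, and define

$$\mathsf R(s)=\min_{\phi_0=1}\phi^\top T(s)\phi=\min_{\phi_0=1}\int|\phi(\zeta)|^2s .$$

We identify $\phi\in\mathbb R^m$ with the polynomial $\sum_{l=0}^L\phi_l\zeta^l$. At $\tau=0$, the reduced losses are $\mathsf R(s_b)$ and $\mathsf R(s_a)$. Our relaxation is

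$$\Lambda=\max\{\mathsf R(s_W):W\succeq0,\ \operatorname{tr}(\Sigma W)=1\}. \tag{2}$$

It is a semidefinite program, since $\mathsf R(s_W)\ge\lambda$ is equivalent to $T(s_W)\succeq\lambda e_0e_0^\top$.

**Algorithm 1** Semidefinite rounding for one pair

1. For the process and for its time reversal, find a feasible point of (2) with at least half the optimal value. Keep the direction with the larger value. Call its point $W$ and its value $\lambda$.
2. If $\lambda\le4$, return any pair.
3. Let $\rho$ be the operator norm of $P$ for $\|\cdot\|_\Sigma$. Find $v\neq0$ with $\|Pv\|_\Sigma\ge\frac34\rho\|v\|_\Sigma$. Set $V=vv^\top/\|v\|_\Sigma^2$ and $W'=(W+V)/2$.
4. Draw $b\sim\mathcal N(0,W')$ and set $a=Pb$. Return $(a,b)$, with roles exchanged if the reversed direction was kept.

Step 3 protects the time-reversed gain. The driver $Pb$ lacks the newest innovation of $z$, so its spectrum may have deep holes that make it predictable from its own future. The vector $v$ fills these holes at every frequency.

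### 3.4 Theoretical properties and scope

All proofs are in Appendix A.

**Theorem 1 (Achievable error).** *For first-order features, a randomized polynomial-time algorithm returns, with probability at least $2/3$, a pair with*

$$Q\ge Q^\star-2\log(L+1)-30 .$$

*For the forward gain alone, the error $\log(L+1)+15$ is achievable.*

**Theorem 2 (Matching hardness).** *Fix $\epsilon>0$. It is NP-hard to approximate $Q_\tau^\star$ within additive error $(2-\epsilon)\log L$, or $F_\tau^\star$ within $(1-\epsilon)\log L$, or to find a pair with either guarantee. This holds in each of the following first-order settings.*

*(a) The process is a Gaussian VAR(1) of dimension $L+1$ with identity covariance, the kernel is linear, and $0\le\tau\le L^{-35}$.*

*(b) The process is a Markov chain with $O(L)$ states, all functions of the state are allowed as components, and $\tau=0$.*

**Corollary 3 (Empirical objective).** *There is an absolute constant $c_0$ with the following property. In setting (a), suppose that an algorithm receives a trajectory with $N=L^{c_0}$ lag windows and optimizes the empirical version of $Q_\tau$ over $\|a\|=\|b\|=1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees optimization error $\xi_N\le(2-\epsilon)\log L$ with probability $2/3$, for any fixed $\epsilon>0$.*

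**Theorem 4 (Higher-order dynamics).** *Fix an integer $c\ge2$. For stationary Gaussian autoregressions of order at most $L$, with nonsingular innovations, the linear kernel and $\tau=0$, it is NP-hard to distinguish $Q^\star\le10L$ from $Q^\star\ge L^c$. Hence, for every fixed $c'$, finding a pair with $Q\ge Q^\star/L^{c'}-L^{c'}$ is NP-hard.*

## 4 Hard Instances

Theorem 2 uses BETWEENNESS, which is NP-complete [Opatrný, 1979]. An instance has $n$ elements and $K$ ordered triples $r=(i,j,k)$ of distinct elements. It asks for a linear order that places each $j$ between its $i$ and $k$. We assume that every element occurs in a triple.

For $v\in\mathbb R^n$ and $c\in[-1,1]$, define

$$p_r(v,c)=(1+c)(v_i-v_j)+(1-c)(v_j-v_k).$$

The two cases differ as follows.

- **YES.** If $v$ lists the ranks in a valid order, then $2\le|p_r(v,c)|\le2n$ for all $r$ and $c$.
- **NO.** Every $v$ has a triple with $(v_i-v_j)(v_j-v_k)\le0$, since otherwise sorting $v$ would give a valid order. For that triple, $p_r(v,c)=\kappa(c-c_*)$ with $c_*\in[-1,1]$ and $\kappa=v_i+v_k-2v_j$. In particular, $|\kappa|\le\sqrt6\|v\|$.

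Both constructions place samples of $p_r$ in the spectrum of a component. In a NO instance, some sample is nearly zero, and an $L$-lag predictor exploits it. An integer $q\ge\max(n,3)$ controls the sampling resolution.

Each construction specifies an inner product space $\mathcal H$ of components, an orthogonal operator $U$, and positive semidefinite operators $E_0,E_1$. We write $E_i(g)=\langle g,E_ig\rangle$. For a large number $H$, set

$$\delta=H^{-8},\qquad B=\delta E_0+\delta^2E_1,\qquad P=U(I-B). \tag{3}$$

The process will satisfy $\operatorname{Cov}(f(x_t),g(x_{t+l}))=\langle f,P^lg\rangle$ for $f,g\in\mathcal H$ and $l\ge0$.

### 4.1 Gaussian oscillators

Let $M=K(q+1)$, $m=2M$ and $\mathcal H=(\mathbb R^2)^M$. Let $U_0$ rotate block $j$ by $\theta_j=(2j-1)\pi/m$. Choose a rational orthogonal $U$ with $\|U-U_0\|\le m^{-6}$, using rational points on the circle.

Index the blocks also by pairs $(r,s)$ with $0\le s\le q$, and define

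$$(Jv)_{r,s}=\big(p_r(v,-1+2s/q),\,0\big).$$

Let $E_0$ be the orthogonal projection onto $(\operatorname{range}J)^\perp$. Set $E_1=I$ and $H=10m^2$. The process is the Gaussian VAR(1) with $A=P^\top$ and $\Gamma=I$.

### 4.2 A finite Markov chain

The state space is a disjoint union of cycles. Each state carries a letter from $\{0,1,\dots,n,\star\}$. Let $d_1,\dots,d_K$ be the first $K$ primes greater than 3.

- **Triple cycles.** The cycle for $r=(i,j,k)$ has length $6d_rq$. For $h=0,\dots,5$, the positions $hd_rq$ carry $(i,i,k,k,k,i)$. The positions $hd_rq+1$ carry $(i,k,j,j,j,k)$, as do the positions $hd_rq-1$. All other positions carry $0$.
- **Padding cycles.** There is one cycle of length $6q$, and for each $r$ there are cycles of lengths $2d_rq$ and $3d_rq$. Each carries one $\star$ and otherwise zeros. There are also two cycles of length one, carrying $\star$ and $0$.

Let $\Omega$ be the set of $\zeta$ such that $\zeta^{6d_rq}=1$ for some $r$, and set $m=|\Omega|$. Then $m=m_0q$ with $m_0=6+6\sum_r(d_r-1)$, and there are $O(m)$ states. Write

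$$\Phi(X)=\prod_{\zeta\in\Omega}(X-\zeta)=\Phi_0(X^q),\qquad \gamma(\zeta)=|\Phi_0'(\zeta^q)|^{-2}.$$

Let $\Omega_r$ contain those $\zeta$ for which $\zeta^q$ has order exactly $6d_r$, and let $\Omega_0$ be the rest of $\Omega$. For $r=0,\dots,K$, choose a rational $w_r\in[\gamma_r,2\gamma_r]$, where $\gamma_r=\max_{\Omega_r}\gamma$. Triple cycle $r$ has weight $w_r$, and every padding cycle has weight $w_0$.

A state on a cycle of weight $w$ and length $\ell$ receives probability $\mu(x)=w\ell/\Theta$, where $\Theta$ normalizes the total. Let $\mathcal H$ be the centered functions in $L^2(\mu)$, and let $U$ compose a function with one step along the cycles. Choose one representative state $o_e$ for each letter $e$, and put

$$E_0(g)=\sum_x\big(g(x)-g(o_{\mathrm{letter}(x)})\big)^2,\qquad E_1(g)=\sum_{e\ne0}\big(g(o_e)-g(o_0)\big)^2 .$$

These are graph Laplacian forms. For large $H$, the operator $I-B$ is therefore a Markov kernel reversible for $\mu$. Thus $P$ is a Markov kernel with stationary law $\mu$. Appendix A.5 fixes $H$.

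### 4.3 A higher-order autoregression

Theorem 4 uses PARTITION [Karp, 1972]. Given positive integers $w_1,\dots,w_n$ with $n\ge2$, it asks whether $w^\top s=0$ for some $s\in\{\pm1\}^n$. Define

$$\mathcal S=\{X\in\mathbb R^{n\times n}:X=X^\top,\ X_{11}=\dots=X_{nn},\ Xw=0\}.$$

Put $\ell_k=k^2+(2n^2+1)k$ for $0\le k\le n$. The sum $\ell_k+\ell_l$ determines $k+l$ and $k^2+l^2$, and hence $\{k,l\}$. Set $L=\ell_n+\lceil\log_2\|w\|_1\rceil$ and $\sigma=2^{-L^c}$.

Let $\xi_t\in\mathbb R^n$ and $N_t\in\mathbb R^{n\times n}$ be independent standard Gaussian white noises, and let $\Xi_t=[\xi_{t-\ell_1},\dots,\xi_{t-\ell_n}]$. The observation consists of $\xi_t$ and the inner products of $\Xi_t+\sigma N_t$ with a rational basis of $\mathcal S$. It is a stationary autoregression of order at most $L$ with nonsingular innovations.

## 5 Conclusion

For first-order features and $\mathrm{NP}\ne\mathrm{RP}$, the best polynomial-time error on the unregularized KGCA objective is $(2+o(1))\log L$. For the forward gain alone it is $(1+o(1))\log L$. Allowing all nonlinear components of a finite Markov chain does not lower these thresholds, and higher-order dynamics rule out every guarantee polynomial in $L$. An efficient optimizer with vanishing error, uniformly in $L$ and the dimension, therefore needs further assumptions on the process or the penalty.

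# Appendix

## A Proofs and Derivations

### A.1 Rounding a prediction error

**Proposition 5.** *Let $W\succeq0$ be nonzero and let $b\sim\mathcal N(0,W)$. With probability at least $4/5$,*

$$\mathsf R(s_b)\ge\frac{\mathsf R(s_W)}{3200\,m}.$$

*Proof.* Put $X(\omega)=s_b(\omega)/s_W(\omega)$. For fixed $\omega$, this is a convex combination of independent squared standard Gaussians. Hence $\mathbb Ee^{-\theta X}\le(1+2\theta)^{-1/2}$ for $\theta\geq0$. Taking $\theta=1/(2t)$ gives

$$\Pr(X\le t)\le2\sqrt t. \tag{4}$$

Set $\eta=(40m)^{-2}$ and $\bar s=\max(X,\eta)s_W$. Write $T=T(s_W)$ and $T_-=T(\mathbf 1_{X<\eta}\,s_W)$.

We first compare $s_b$ with $\bar s$. With $f=(1,\zeta,\dots,\zeta^L)^\top$, (4) gives

$$\mathbb E\operatorname{tr}(T^{-1}T_-)=\int\Pr(X<\eta)\,f^*T^{-1}f\,s_W\le2\sqrt\eta\,m=\tfrac1{20}.$$

Thus $T_-\preceq T/2$ with probability at least $9/10$. Since $T(\bar s)\succeq\eta T$, on this event

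$$T(s_b)\succeq T(\bar s)-\eta T_-\succeq\tfrac12T(\bar s).$$

In particular, $\mathsf R(s_b)\ge\mathsf R(\bar s)/2$.

Next, let $\phi_*$ attain $\mathsf R(s_W)$. The normal equations give $\int\phi\,\overline{\phi_*}\,s_W=\mathsf R(s_W)$ whenever $\phi_0=1$. By Cauchy–Schwarz,

$$\mathsf R(s_W)^2\le\mathsf R(\bar s)\int\frac{|\phi_*|^2s_W}{\max(X,\eta)} .$$

By (4),

$$\mathbb E\frac1{\max(X,\eta)}\le\int_0^{1/\eta}2t^{-1/2}\,dt=160m.$$

With probability at least $9/10$, the integral in the Cauchy–Schwarz bound is therefore at most $1600m\,\mathsf R(s_W)$. Intersecting the two events proves the claim. □

### A.2 Proof of Theorem 1

**The relaxation.** The innovation $b^\top\varepsilon_t$ is uncorrelated with all past features. Thus $\Psi_f\ge\|b\|_\Sigma^2$, and $F^\star\le\log\Lambda$.

The reversed process is first-order with matrix $\Gamma A^\top\Gamma^{-1}$. Its innovation covariance is nonsingular because the covariance of $(u_t,u_{t+1})$ is. Reversal exchanges the two terms of $Q$, so we may assume that the algorithm keeps the forward direction. Applying the forward bound in both directions gives

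$$Q^\star\le2\log(2\lambda). \tag{5}$$

If $\lambda\le4$, every pair is good enough because $Q\ge0$.

**A floor on the driver's spectrum.** Suppose that $\lambda>4$. Then $\rho>1/2$, since otherwise $s_b\le4\|b\|_\Sigma^2$ for every $b$, which gives $\lambda\le4$. At every frequency,

$$s_{PVP^\top}\ge\frac{\|Pv\|_\Sigma^2}{(1+\rho)^2\|v\|_\Sigma^2}\ge\Big(\frac{3\rho}{4(1+\rho)}\Big)^2\ge\frac1{16}.$$

The identity $(I-\zeta P)^{-1}b=b+\zeta(I-\zeta P)^{-1}Pb$ gives $s_b\le2\|b\|_\Sigma^2+2s_{Pb}$. Therefore

$$s_W\le2+2s_{PWP^\top}\le32s_{PVP^\top}+2s_{PWP^\top}\le64s_{PW'P^\top}.$$

It follows that $\mathsf R(s_{W'})\ge\lambda/2$ and $\mathsf R(s_{PW'P^\top})\ge\lambda/64$.

**Rounding.** Apply Proposition 5 to $b$ and to $a=Pb\sim\mathcal N(0,PW'P^\top)$. Also apply Markov's inequality, using $\mathbb E\|b\|_\Sigma^2=1$. With probability at least $1/2$,

$$\Psi_r\ge\frac{\lambda}{2\cdot3200m},\qquad \tilde\Psi_r\ge\frac{\lambda}{64\cdot3200m},\qquad \|b\|_\Sigma^2\le10 .$$

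We have $z_t-y_{t-1}=b^\top\varepsilon_t$. This one relation predicts $z$ from the past of $y$ and predicts $y$ from the future of $z$. Hence both full losses are at most 10. Together with (5),

$$Q^\star-Q\le2\log m+\log(512\cdot32000^2)<2\log m+28 .$$

For the forward gain, use the forward relaxation and draw $b\sim\mathcal N(0,W)$ with $a=Pb$, replacing $a$ by any nonzero vector if $Pb=0$. The error is at most $\log m+\log64000<\log m+12$.

**Precision.** The entries of $T(s_W)$ are the numbers $\operatorname{tr}(WA^l\Gamma)$. Program (2) has value at least 1. Its feasible set has inner and outer radii $2^{\pm\mathrm{poly}}$ within the trace hyperplane. The ellipsoid method therefore performs Step 1 in polynomial time [Grötschel et al., 1988].

The spectral density matrix has eigenvalues between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. On the success event, rounding $b$ to polynomially many bits consequently changes the bounds above by factors arbitrarily close to 1. Finally, $e^Q$ and $e^F$ are rational and can be evaluated exactly. The best of three runs has the claimed success probability. □

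### A.3 From spectral holes to objective gaps

For $g\in\mathcal H$, define

$$G(g)=[\langle U^ig,U^jg\rangle]_{i,j=0}^L,\qquad \mathsf R_0(g)=\min_{\phi_0=1}\phi^\top G(g)\phi .$$

**Proposition 6.** *In (3), assume that $H\ge10m$, $H^{-1}I\preceq E_0+E_1\preceq HI$, and $0\le\tau\le H^{-17}$.*

*(Y) Suppose that some $g\ne0$ satisfies $E_0g=0$, $G(g)\succeq H^{-1}\|g\|^2I$, and $\mathsf R_0(g)\ge\alpha E_1(g)$. Then one pair has both directional gains at least $\log(\alpha/(6\delta^2))$.*

*(N) Suppose that $\beta\ge1/H$ and that every $g$ admits $\phi$ with $\phi_0=1$, $\|\phi\|^2\le H$, and*

$$\phi^\top G(g)\phi\le\beta E_1(g)+HE_0(g).$$

*Then every pair has both directional gains at most $\log(2\beta/\delta^2)$.*

*Proof.* We have $H^{-17}I\preceq B\preceq H^{-7}I$ and $\|P^l-U^l\|\le lH^{-7}$. For a unit vector $g$, the covariance matrix $T_g$ of $m$ consecutive values of $g(x_t)$ therefore satisfies

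$$\|T_g-G(g)\|\le m^2H^{-7}\le H^{-5}/100. \tag{6}$$

The innovation variance of $g$ is

$$1-\|Pg\|^2=\langle g,(2B-B^2)g\rangle\ge B(g)>0. \tag{7}$$

In particular, the features are first-order. Note also that $G(Ug)=G(g)$.

For (Y), normalize $g$ and take the driver $f=Ug$. By (6), both $T_g$ and $T_f$ dominate $G(g)/2$. Both reduced losses are thus at least $\alpha E_1(g)/2$. Moreover,

$$\mathbb E\big(g(x_{t+1})-f(x_t)\big)^2=2-2\langle Ug,Pg\rangle=2B(g).$$

Since $\tau\le B(g)=\delta^2E_1(g)$, both full losses are at most $3\delta^2E_1(g)$. This proves (Y).

For (N), let $g$ be a unit driven component. By (7), $\Psi_f\ge B(g)$ for every driver. Using the given filter and (6),

$$\Psi_r\le\beta E_1(g)+HE_0(g)+H^{-4}\le2\beta E_1(g)+2HE_0(g)\le2\beta\delta^{-2}B(g).$$

The second inequality uses $E_0(g)+E_1(g)\ge1/H$, and the third uses $\beta/\delta\ge H$.

For a unit driver $f$, put $g=U^*f$. The backward innovation variance of $f$ is $1-\|P^*f\|^2=1-\|(I-B)g\|^2\ge B(g)$. Since $G(f)=G(g)$, the same filter bounds the reversed gain. □

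The gap between the two cases is $\log(\alpha/(12\beta))$ for $F_\tau^\star$ and twice that for $Q_\tau^\star$. We will show that both constructions have

$$\alpha/\beta\ge q/\mathrm{poly}(n,K),\qquad m\le q\,\mathrm{poly}(n,K). \tag{8}$$

Take $q=(nK)^{c_1}$ for a sufficiently large constant $c_1$. The gaps then exceed $(1-\epsilon/2)\log L$ and $(2-\epsilon)\log L$, respectively, and the reduction remains polynomial.

Any returned pair can be evaluated exactly and compared with the bound in (N). The same comparison applies to an estimate of the optimum that lies at most the stated error below it. We use this one-sided meaning of additive approximation throughout. Thus (8) proves Theorem 2.

### A.4 Proof of Theorem 2(a) and Corollary 3

Let $G_0(g)$ be defined with $U_0$ in place of $U$. Its entries are $\sum_j\|g_j\|^2\cos((k-l)\theta_j)$. The $m$ angles $\pm\theta_j$ are equally spaced. Hence the vectors $(e^{\pm ik\theta_j})_{k=0}^L$ are orthogonal eigenvectors, with eigenvalues $M\|g_j\|^2$. Also,

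$$\|G(g)-G_0(g)\|\le m^{-4}\|g\|^2.$$

**YES instances.** Take $g=Jv$, where $v$ lists the ranks. Each block has squared norm between $4$ and $4n^2$, so $G_0(g)\succeq n^{-2}\|g\|^2I$. Condition (Y) follows with $\alpha=1/(2n^2)$.

**NO instances.** Write $g=Jv+g^\perp$, with $\|g^\perp\|^2=E_0(g)$, and take a triple violated by $v$. One of its samples has absolute value at most $|\kappa|/q$. On the other hand,

$$\|Jv\|^2\ge\kappa^2\sum_{s=0}^q(-1+2s/q-c_*)^2\ge\kappa^2q/3 .$$

Some block therefore satisfies $\|g_j\|^2\le6q^{-3}\|g\|^2+2E_0(g)$.

Choose $\phi_k=\cos(k\theta_j)$. Then $\phi_0=1$, $\|\phi\|^2=M$, and

$$\phi^\top G(g)\phi\le M^2\|g_j\|^2+Mm^{-4}\|g\|^2\le\frac{25K^2}{q}E_1(g)+2M^2E_0(g).$$

Condition (N) holds with $\beta=25K^2/q$, which proves (8). For $q$ above an absolute constant, $L^{-35}\le H^{-17}$. □

**The empirical objective.** Let $C$ be the covariance of $(x_t,\dots,x_{t-L})$ and let $\hat C$ be its sample version. Since $\|A\|\le1$ and $\Sigma\succeq H^{-17}I$, the spectral density matrix dominates $H^{-17}I/4$. So does $C$.

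The lag-$l$ covariances are bounded by $(1-H^{-17})^{|l|}$. By the Gaussian fourth-moment formula, each entry of $\hat C$ has variance $O(H^{17}/N)$. Since $H=10m^2$, Chebyshev's inequality gives $C/2\preceq\hat C\preceq2C$ with probability at least $0.99$, once $N$ is a sufficiently large fixed power of $L$.

Each loss is a minimum of a quadratic form in $C$ plus a nonnegative penalty. On the event above, the empirical and population objectives therefore differ by at most $4\log2$, simultaneously for all pairs.

A randomized reduction can draw the trajectory to polynomial precision, run the optimizer, and evaluate the returned pair on the known process. Its population error is at most $\xi_N+8\log2$. Using the instances for $\epsilon/2$, it decides BETWEENNESS with one-sided error. □

### A.5 Proof of Theorem 2(b)

**The spectrum of a component.** For a cycle $\mathcal C$, put $\hat g_{\mathcal C}(\zeta)=\sum_{t\in\mathcal C}g(t)\zeta^t$. Parseval's identity on each cycle gives

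$$\phi^*G(g)\phi=\sum_{\zeta\in\Omega}\nu_g(\zeta)|\phi(\zeta)|^2,\qquad \nu_g(\zeta)=\frac1\Theta\sum_{\mathcal C:\ \zeta^{|\mathcal C|}=1}w_{\mathcal C}\,|\hat g_{\mathcal C}(\zeta)|^2 .$$

A point of $\Omega_r$ with $r\ge1$ is a frequency of triple cycle $r$ and of no other cycle. At a point of $\Omega_0$, the order of $\zeta^q$ divides $6$, $2d_r$ or $3d_r$ for some $r$. Such a point is a frequency of a padding cycle.

Suppose that $g$ takes the value $v_e$ on every state with letter $e$. For $\zeta=e^{i\omega}\in\Omega_r$, the number $\theta=\zeta^{d_rq}$ is a primitive sixth root of unity. Thus $\theta+\theta^5=1$, $\theta^2+\theta^3+\theta^4=-2$, and $\sum_{h=0}^5\theta^h=0$. The background value $v_0$ cancels, leaving

$$\hat g_r(\zeta)=2(v_i-v_k)+2(v_i+v_k-2v_j)\cos\omega=2p_r(v,\cos\omega). \tag{9}$$

**Interpolation.** For $\zeta\in\Omega$, let $\Phi_\zeta(X)=\Phi(X)/(X-\zeta)$. This polynomial has degree $L$, vanishes at the other points of $\Omega$, and satisfies

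$$|\Phi_\zeta(0)|=1,\qquad |\Phi_\zeta(\zeta)|^2=q^2/\gamma(\zeta),\qquad \|\Phi_\zeta\|^2\le m4^{m_0}.$$

The last bound holds because each coefficient of the quotient is at most $\|\Phi\|_1=\|\Phi_0\|_1\le2^{m_0}$ in absolute value. Every $\phi$ of degree at most $L$ has the Lagrange expansion

$$\phi=\sum_{\zeta\in\Omega}\phi(\zeta)\,\Phi_\zeta/\Phi_\zeta(\zeta). \tag{10}$$

**YES instances.** Give the letters $1,\dots,n$ their ranks, set $v_0=0$ and $v_\star=1$, and center the resulting function $g$. Then $E_0g=0$, $E_1(g)\le2n^3$, and $\|g\|^2\le n^2$.

By (9), $\nu_g\ge16w_r/\Theta$ on $\Omega_r$. On $\Omega_0\setminus\{1\}$, a padding cycle gives $\nu_g\ge w_0/\Theta$. At $\zeta=1$, the two cycles of length one give $\nu_g\ge w_0/(2\Theta)$. Hence $\nu_g\ge\gamma/(2\Theta)$ everywhere. By Cauchy–Schwarz,

$$\Big(\sum_\zeta\frac{|\phi(\zeta)|}{|\Phi_\zeta(\zeta)|}\Big)^2\le\phi^\top G(g)\phi\,\sum_\zeta\frac{\gamma(\zeta)}{q^2\nu_g(\zeta)}\le\frac{2\Theta m_0}{q}\,\phi^\top G(g)\phi .$$

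Evaluating (10) at zero gives $\mathsf R_0(g)\ge q/(2\Theta m_0)$. Taking coefficient norms in (10) gives $G(g)\succeq(2\Theta m_0^24^{m_0})^{-1}I$. For sufficiently large $H$, condition (Y) holds with

$$\alpha=\frac{q}{4\Theta m_0n^3}.$$

**NO instances.** Let $g$ be any centered function, and put $v_e=g(o_e)-g(o_0)$ for $1\le e\le n$. Then $\|v\|^2\le E_1(g)$. Choose a violated triple $r$ and write $c_*=\cos\omega_*$.

Take a point of $\Omega_r$ at which $\gamma$ attains $\gamma_r$. Its multiples by the $q$-th roots of unity all lie in $\Omega_r$ and have the same value of $\gamma$. One of them, $\zeta=e^{i\omega}$, has $|\omega-\omega_*|\le\pi/q$.

Compare $g$ with the function that equals $g(o_e)$ on letter $e$. Equation (9) and Cauchy–Schwarz give

$$|\hat g_r(\zeta)|\le\frac{2\sqrt6\,\pi\|v\|}{q}+\sqrt{mE_0(g)}\le\frac{16\sqrt{E_1(g)}}q+\sqrt{mE_0(g)} .$$

Let $\phi$ be the coefficientwise real part of $\Phi_\zeta/\Phi_\zeta(0)$, so that $\phi_0=1$. Because $G(g)$ is real and positive semidefinite, taking the real part does not increase its quadratic form. Therefore

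$$\phi^\top G(g)\phi\le\frac{q^2w_r}{\gamma_r\Theta}|\hat g_r(\zeta)|^2\le\frac{1024}{\Theta}E_1(g)+\frac{4q^2m}{\Theta}E_0(g).$$

Condition (N) holds with $\beta=1024/\Theta$ for sufficiently large $H$. Thus $\alpha/\beta=q/(4096m_0n^3)$. Since $m_0=\mathrm{poly}(K)$, this proves (8).

**Encoding length.** The roots of $\Phi_0$ are distinct roots of unity of order at most $6d_K$, so their distances are at least $1/\mathrm{poly}(K)$. Hence all the numbers $\gamma_r$ lie between $2^{-\mathrm{poly}(K)}$ and $2^{\mathrm{poly}(K)}$. The weights can be computed in polynomial time.

The form $E_0+E_1$ comes from a spanning tree of depth at most two. Thus $E_0+E_1\succeq I/2$ on $\mathcal H$. If there are $S$ states, then $E_0+E_1\preceq(2S/\min\mu)I$. Taking $H\ge2S/\min\mu$ also makes $I-B$ a Markov kernel.

Every requirement on $H$ is an explicit lower bound of polynomial bit length that does not depend on a solution of the instance. Choose a power of two above all of them. □

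### A.6 Proof of Theorem 4

A linear component corresponds to a matrix $a=[a_0\mid X]$ with $X\in\mathcal S$ and columns $a_0,\dots,a_n$. Its value is

$$\sum_{k=0}^na_k^\top\xi_{t-\ell_k}+\sigma\langle X,N_t\rangle ,$$

and its variance is at most $2\|a\|_F^2$.

**YES instances.** If $w^\top s=0$, then $ss^\top\in\mathcal S$. Take

$$y_t=s^\top\xi_t,\qquad z_t=\sum_{k=1}^ns_ky_{t-\ell_k}+\sigma s^\top N_ts .$$

This relation predicts $z_t$ from the past of $y$. Solved for $y_{t-\ell_n}$, it also predicts $y$ from later values of $(y,z)$. Both full losses are at most $n^2\sigma^2$.

Since $y$ is white, $\tilde\Psi_r=n$. The term $y_{t-\ell_1}$ is independent of the past of $z$ and of the other terms in $z_t$, so $\Psi_r\ge n$. Thus $Q^\star\ge2\log(1/(n\sigma^2))\ge L^c$.

**NO instances.** Put $\kappa=1/(8n^2\|w\|_1)$. We first show that every $X\in\mathcal S$ with $\|X\|_F=1$ has Frobenius distance greater than $\kappa$ from the matrices of rank at most one.

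Suppose otherwise, and let $d$ be the common diagonal entry. Every $2\times2$ submatrix has singular values at most $1$ and $\kappa$. Hence $|d^2-X_{ij}^2|\le\kappa$ for all $i,j$. Summing gives $|n^2d^2-1|\le1/8$, so $|d|\ge1/(2n)$. With $s_j$ the sign of $X_{1j}$, we obtain $\big|X_{1j}-s_j|d|\big|\le2n\kappa$. Now $Xw=0$ gives

$$|w^\top s|\le4n^2\kappa\|w\|_1=\tfrac12 .$$

The integer $w^\top s$ is then zero, a contradiction.

Proportional components have $Q=0$. Any other pair spans a plane. Choose a Frobenius-orthonormal basis $a=[a_0\mid X]$, $b=[b_0\mid X']$ of that plane. We claim that

$$1-\|a^\top b\|_F^2\ge\kappa^2/4. \tag{11}$$

If $\|X\|_F,\|X'\|_F\le1/2$, then $|a_0^\top b_0|=|\langle X,X'\rangle|\le1/4$. The four blocks of $a^\top b$ give

$$\|a^\top b\|_F^2\le\tfrac1{16}+\tfrac14+\tfrac14+\tfrac1{16}=\tfrac58,$$

which proves (11) in this case. Otherwise, say $\|X\|_F>1/2$. Then $1-\|a^\top b\|_F^2\ge1-\|a\|_{\mathrm{op}}^2$. The right side is the squared distance from $a$ to the matrices of rank at most one. It is at least the corresponding squared distance for the submatrix $X$, and hence at least $\kappa^2/4$.

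Let $S(\omega)$ be the spectral density matrix of the two basis components, and let $S_0(\omega)\preceq S(\omega)$ be the part due to $\xi$. Then

$$\det S_0=\Big\|\sum_{k,l}(a_k\wedge b_l)\,\zeta^{\ell_k+\ell_l}\Big\|^2 .$$

Each exponent determines $\{k,l\}$, so Parseval's identity gives

$$\int\det S_0\ge\frac14\sum_{k,l}\|a_k\wedge b_l+a_l\wedge b_k\|^2=\frac12\big(1-\|a^\top b\|_F^2+\|ab^\top\|_F^2\big)\ge\frac{\kappa^2}8 .$$

The equality follows from $\langle p\wedge r,p'\wedge r'\rangle=\langle p,p'\rangle\langle r,r'\rangle-\langle p,r'\rangle\langle r,p'\rangle$ and $\langle a,b\rangle=0$.

We now use three classical facts.

1. A nonnegative trigonometric polynomial of degree $d$ equals $|h(\zeta)|^2$ for a polynomial $h$ of degree at most $d$ (Fejér–Riesz).
2. The coefficients of such a polynomial satisfy $\|h\|_1\le2^d\exp\int\log|h|$ [Mahler, 1960].
3. If $\log\det S$ is integrable, the one-step prediction error covariance $\Sigma_2$ given the infinite past satisfies $\det\Sigma_2=\exp\int\log\det S$ [Wiener and Masani, 1957].

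Since $\det S_0$ has degree at most $2L$, these facts give $\det\Sigma_2\ge16^{-L}\kappa^2/8$. Also $\Sigma_2\preceq2I$, so

$$\lambda_{\min}(\Sigma_2)\ge16^{-L}\kappa^2/16 .$$

Every component of unit Frobenius norm in the plane has full loss at least this number and reduced loss at most 2. Time reversal transposes $S$, so the same bounds hold backward. Using $\|w\|_1\le2^L$ and $L\ge2n^3+n^2+n$,

$$Q\le2\log\big(32\cdot16^L/\kappa^2\big)\le2\log\big(2048\,n^4\,64^L\big)\le10L .$$

The last assertion of the theorem follows by choosing $c\ge2c'+2$. □

## B Discussion

**What is sharp.** Theorems 1 and 2 match in the coefficient of $\log L$ for a single pair and the unregularized population objective. We have not optimized the additive constant, and Theorem 1 makes no claim for a positive ridge penalty.

**The hard processes.** The lower bounds are worst-case statements in which $L$ and the dimension grow. The processes in Theorem 2 are nearly deterministic. Theorem 2(b) uses exponentially small probabilities, and Theorem 4 uses exponentially small noise. Only Theorem 2(a) and Corollary 3 keep the noise level, ridge penalty and sample size polynomial. We do not claim hardness for fixed $L$, for a constant ridge penalty, or under the separation assumption of Francis [2026].

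**Why stacking lags does not help.** A higher-order autoregression becomes first-order when its lags are appended to the state. Theorem 1 then optimizes over functions of the enlarged state, which is a larger component class. Theorem 4 concerns functions of the current observation, as KGCA prescribes.
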